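# Exact Robust Tracking of a Continuously Moving Subspace, and Its Nyquist Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust subspace tracking (ST) asks for a time-varying $r$-dimensional subspace of $\mathbb R^n$, given one vector per time step corrupted by sparse outliers. Existing guarantees reach arbitrary accuracy only if the subspace is piecewise constant. We show that it need never stop moving, and we determine how fast it may move.

Suppose the subspace has an orthonormal basis with frequencies at most $\pi/(2\alpha)$. An example is an unknown rotation that needs at least $\alpha$ frames for a quarter turn. If $\alpha>r$, a polynomial-time algorithm recovers the subspace to any accuracy $\varepsilon$, with delay logarithmic in $1/\varepsilon$. If $\alpha<r-2$, the problem is not identifiable. If $\alpha>3r/2$, the algorithm also removes adversarial outliers of any magnitude. Once $\alpha$ is at least logarithmic in the horizon, these may occupy a constant fraction of each row. The proof rests on a sampling theorem, sharp in the sampling density, for vector-valued signals observed along one random direction at a time.

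## I. Introduction

Robust PCA separates a low-rank matrix from sparse outliers [8], [9]. In robust ST, the subspace containing the clean data also changes with time. Narayanamurthy and Vaswani [1] showed that their algorithm, NORST, tracks it to accuracy $\varepsilon$ with delay $O(r\log n\log(1/\varepsilon))$.

That guarantee requires the subspace to stay constant between change times. The reason given is identifiability: one vector cannot determine an $r$-dimensional subspace. As those authors point out, real subspaces change at every step, and they handle such change by treating it as noise. If the subspace turns steadily by $\delta$ radians per frame, the accuracy this certifies is no better than order $\delta r\log n$. Later guarantees also have an error floor that depends on the drift [3], [4].

This leaves two questions. Can a subspace that moves at every step be recovered exactly? If so, how fast can it move?

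*Contributions.* We answer both for band-limited motion. This class contains the rotating-subspace benchmark $P(t)=e^{tB}P_0$ of [6] and the Grassmannian geodesics of [7]. Write the bandwidth as $\delta=\pi/(2\alpha)$.

1. The identifiability threshold for $\alpha$ lies between $r-2$ and $r$. The critical bandwidth is therefore $\frac{\pi}{2r}(1+O(1/r))$. A polynomial-time algorithm works for every $\alpha>r$.
2. For every $\alpha>3r/2$, the algorithm also corrects outliers. When $\alpha$ is at least logarithmic in the horizon, the tolerated fractions have the same orders as in [1]. No initial estimate or lower bound on the outlier magnitudes is needed.
3. Neither threshold depends on $n$ or on the condition number of the data.

*Organization.* Sec. II states the sampling theorem. Sec. III gives the algorithm, its guarantee and two converses. Sec. IV discusses related work, and Sec. V gives a version without delay. Sec. VI proves the guarantee, and Sec. VII concludes. The appendices prove the sampling theorem and the converses.

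### A. Notation

A prime denotes transpose, and $\|\cdot\|$ is the Euclidean or operator norm. For a finite sequence of vectors, or one period of a periodic sequence, $\|u\|^2=\sum_t\|u_t\|^2$. Products of sequences are taken time by time. The constants $C,c>0$ may change between uses. Unless stated otherwise, they depend only on the parameters $K$ and $\gamma$ introduced below.

A bounded continuous function has *bandwidth* $\omega$ if its distributional Fourier transform is supported in $[-\omega,\omega]$. Bandwidths add under multiplication. We use three standard tools.

*Periodization.* If $F$ has bandwidth $\omega$ and decays like $t^{-2}$, then $\sum_jF(t+jT)$ is a trigonometric polynomial of period $T$ and bandwidth $\omega$. This is Poisson summation.

*Spectral factorization.* A real symmetric $n\times n$ trigonometric polynomial of degree at most $2k$ that is positive semidefinite for all real $t$ equals $Z(t)'Z(t)$, with $Z$ real, $2n\times n$, and of degree at most $k$. To obtain $Z$, center the frequencies of the complex factor in the matrix Fejér–Riesz theorem (see [18]) and stack its real and imaginary parts.

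*A window.* With $\operatorname{sinc}x=\sin x/x$, $\beta>0$ and an integer $J\ge1$, let
$$g(t)=\operatorname{sinc}^2(\beta t/4)\,\operatorname{sinc}^{2J}\big(\beta t/(4J)\big).\tag{1}$$
This function has bandwidth $\beta$. It satisfies $g(0)=1$, $0\le g\le\min\{1,16(\beta t)^{-2}\}$, and $g\ge1/2$ for $|t|\le1/\beta$. Also,
$$g(t)+|\dot g(t)|/\beta\le C4^{-J}(\beta t)^{-2}\qquad\text{for }|t|\ge8J/\beta.\tag{2}$$

### B. Significance of the sampling theorem and its use in robust ST

Let the clean data be $\ell_t=P(t)a_t$, and suppose a second basis $Q(t)$ of bandwidth $\delta$ also explains them. The matrix $I-QQ'$ is positive semidefinite and has bandwidth $2\delta$. By spectral factorization, it is a sum of terms $ww'$ in which $w$ has bandwidth only $\delta$.

Each signal $u=P'w$ then takes values in $\mathbb R^r$, has bandwidth $2\delta=\pi/\alpha$, and satisfies $\langle u(t),a_t\rangle=0$ at every frame. Such signals have $r/\alpha$ degrees of freedom per frame, and each frame imposes one equation. The sampling theorem shows that this count is correct: $\alpha>r$ forces $u=0$, stably. Hence $Q$ and $P$ span the same subspaces.

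## II. Sampling Along Random Directions

### A. Problem setting

We observe one scalar $\langle u_t,\xi_t\rangle$ per time step from a band-limited signal $u_t\in\mathbb R^r$. Some observations may be erased.

**Assumption 2.1.** The vectors $\xi_t\in\mathbb R^r$ are independent. For some $K\ge1$, every unit vector $z$ and every $\tau>0$,
$$\mathbb E\exp(\langle z,\xi_t\rangle^2/K^2)\le2,\qquad \Pr(|\langle z,\xi_t\rangle|\le\tau)\le K\tau .$$

Standard Gaussian vectors qualify with an absolute constant $K$. So do vectors uniform on $[-1,1]^r$.

### B. Guarantee

**Theorem 2.2.** Let $0<\gamma\le1$, $h\ge(1+\gamma)r$ and $C(h+\log d)\le T\le d$. Put $\kappa_0=(2d^{1/h})^C$. Let $(\xi_t)_{t\in\mathbb Z/T\mathbb Z}$ satisfy Assumption 2.1. With probability at least $1-d^{-12}$,
$$\kappa_0^{-1}\|u\|^2\le\sum_{t\notin\mathcal T}\langle u_t,\xi_t\rangle^2\le\sum_t\langle u_t,\xi_t\rangle^2\le\kappa_0\|u\|^2\tag{3}$$
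holds simultaneously for

- all $\mathbb R^r$-valued trigonometric polynomials $u$ of period $T$ and bandwidth $\pi/h$, and
- all sets $\mathcal T$ with at most $h/\kappa_0$ elements among any $\lceil h\rceil$ cyclically consecutive times.

The proof is in Appendix A. The signal space has dimension about $rT/h$, so the lower bound fails for $h<r$ and large $T$. If $h\ge\log d$, then $\kappa_0$ is bounded by a constant.

## III. Robust Tracking of a Moving Subspace

### A. Problem setting and assumptions

For $t=1,\dots,d$ we observe
$$y_t=\ell_t+x_t+v_t,\qquad \ell_t=P(t)a_t,\qquad a_t=\Lambda^{1/2}\xi_t .$$
The $\xi_t$ satisfy Assumption 2.1. The unknown symmetric matrix $\Lambda$ has eigenvalues in $[1/f,1]$. The vector $x_t$ contains the outliers, and $\|v_t\|\le\eta$. The goal is to estimate $\ell_t$ and $\Pi(t)=P(t)P(t)'$.

**Assumption 3.1 (Motion).** The function $P:\mathbb R\to\mathbb R^{n\times r}$, with $r<n$, satisfies $P(t)'P(t)=I$ and has bandwidth $\delta=\pi/(2\alpha)$.

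Examples are $e^{tB}P_0$ with $B$ skew-symmetric and $\|B\|\le\delta$, and $e^{tB_1}\cdots e^{tB_j}P_0$ with $\sum_i\|B_i\|\le\delta$. The matrix $[\ell_1,\dots,\ell_d]$ may have full rank. Bernstein's inequality gives $\|\dot P\|\le\delta$, so a vector $P(t)z$ needs at least $\alpha$ frames to turn through a right angle.

**Assumption 3.2 (Incoherence and outliers).** For $t=1,\dots,d$, each row of $P(t)$ has squared norm at most $\mu r/n$, and $x_t$ has at most $s$ nonzero entries. Each coordinate is corrupted in at most $b\alpha$ of any $\lceil\alpha\rceil$ consecutive frames.

### B. The algorithm

Shift time so that the frame to be estimated is $t=0$. For an integer $J$ specified below, set
$$\beta=\frac{\gamma\delta}{4},\qquad D=\left\lceil\frac{16J}{\beta}\right\rceil,\qquad T=2D,\qquad k=\left\lceil\frac{T(2\delta+\beta)}{4\pi}\right\rceil .$$
Then $2\pi k/T\le\delta+\beta$. The algorithm uses only the frames in $[-D,D)$.

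Let $\kappa_0=(2d^{1/\alpha})^C\ge2$ bound the constant of Theorem 2.2 for all $h\ge\alpha/2$, with $\gamma/2$ in place of $\gamma$. Put
$$\lambda=1/(2\kappa_0),\qquad\theta=\lambda^2/24,\qquad M=\lceil128/\lambda^4\rceil+1 .$$

Let $\mathcal W$ be the convex set of real symmetric $n\times n$ trigonometric polynomials $W$ of period $T$ and degree at most $2k$ such that:

- $0\preceq W(t)\preceq I$ and $\operatorname{tr}W(t)=r$ for all real $t$;
- at each integer $t$, the $(M+1)s$ largest diagonal entries of $W(t)$ sum to at most $\theta^2$.

Split $[-D,D)$ into blocks of $\lceil\alpha\rceil$ frames, the last possibly shorter. The operator $\mathcal H$ keeps an entry of an $n\times T$ array if, in magnitude, it is among the $Ms$ largest in its column and among the $M\lfloor b\alpha\rfloor$ largest in its row within its block. It sets all other entries to zero.

**Algorithm 1.**

1. Set $z_t=g(t)y_t$, with $g$ as in (1), and $\hat x=0$.
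2. If outliers are allowed, repeat the following $\lceil C\lambda^{-2}(J+\log(1+\|z\|))\rceil$ times.
   - Find $W\in\mathcal W$ minimizing the norm of $\zeta=(I-W)(z-\hat x)$.
   - Set $\hat x\leftarrow\mathcal H(\hat x+\zeta)$.
3. With $\hat z=z-\hat x$, find $W\in\mathcal W$ minimizing $\sum_t\hat z_t'(I-W(t))\hat z_t$.
4. Output $\hat\ell_0=\hat z_0$ and the projector $\hat\Pi_0$ onto the top $r$ eigenvectors of $W(0)$.

### C. Guarantees

**Theorem 3.3.** Fix $0<\gamma\le1$ and $0<\varepsilon<1/2$. Put $\kappa=(2d^{1/\alpha})^C$ and $J=\lceil C\log(\kappa\alpha f/\varepsilon)\rceil$, with sufficiently large constants. Suppose that Assumptions 2.1 and 3.1 hold, together with one of the following.

- **(a)** There are no outliers ($s=b=0$), and $\alpha\ge(1+\gamma)r$.
- **(b)** Assumption 3.2 holds with $b\le1/\kappa$ and $s\le n/(\kappa\mu r)$, and $\alpha\ge\frac32(1+\gamma)r$.

Then there is an event of probability at least $1-d^{-10}$, depending only on the $\xi_t$, on which
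$$\|\hat\Pi_t-\Pi(t)\|_F\le\varepsilon+\kappa\sqrt f\,\eta,\qquad\|\hat\ell_t-\ell_t\|\le\varepsilon+\kappa\sqrt\alpha\,\eta$$
for all $2D<t\le d-2D$. The delay is
$$D=O\big(\alpha\log(\alpha f/\varepsilon)+\log d\big).$$
For fixed $K$ and $\gamma$, the running time is polynomial in the input size and $\log(f/\varepsilon)$.

In case (a), on the same event, every $Q$ satisfying Assumption 3.1 with $\ell_t\in\operatorname{span}Q(t)$ for $t=1,\dots,d$ also satisfies $\|Q(t)Q(t)'-\Pi(t)\|_F\le\varepsilon$ for $2D<t\le d-2D$.

Since the event depends only on the $\xi_t$, an adversary may choose the motion, the outliers and the noise after seeing all the coefficients.

If $\alpha\ge\log d$, then $\kappa$ is bounded by a constant. Part (b) then allows a constant outlier fraction per row and a fraction $c/(\mu r)$ per column. These fractions do not depend on $\varepsilon$ or $f$. Assumption 3.1 remains true when $\alpha$ is decreased, so very slow motion does not force a long delay.

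The next theorem shows that the uniqueness in part (a) fails just below its threshold, whatever the coefficients are.

**Theorem 3.4 (Non-identifiability).** Let $r\ge4$, $1\le\alpha<r-2$ and $n=4r$. There is $c=c(r,\alpha)>0$ such that the following holds for all large $d$ and all $a_1,\dots,a_d\in\mathbb R^r$. There exist $P,Q$ satisfying Assumption 3.1 with
$$P(t)a_t\in\operatorname{span}Q(t)\qquad(t=1,\dots,d),$$
and $\|Q(t)Q(t)'-P(t)P(t)'\|\ge1/2$ at some integer $t\in[cd,(1-c)d]$.

In Theorem 3.4 the trajectories depend on the coefficients, and the coefficients of the data in the basis $Q$ are unrestricted. At twice the critical speed, estimation fails even for a steady rotation drawn independently of the coefficients.

**Theorem 3.5 (Statistical converse).** Fix $1\le\alpha<r/2$, and let $n=2r\lfloor d/(4\alpha)\rfloor$. There is a random motion $P(t)=e^{tB}P_0$ with $\|B\|\le\delta$, independent of the $a_t$, for which every estimator of rank-$r$ projectors satisfies
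$$\mathbb E\,\frac1d\sum_{t=1}^d\frac{\|\hat\Pi_t-\Pi(t)\|_F^2}{2r}\ge1-\frac{2\alpha}r-o(1)\qquad(d\to\infty).$$
This holds even if the estimator is given all the $\ell_t$ and all the $a_t$.

## IV. Related Work

The closest work is [1], which builds on [2]. Our outlier analysis follows its principle that the error left after cleaning the data is sparse and proportional to the previous error. NORST is much faster than Algorithm 1, handles jumps, and assumes bounded coefficients in place of Assumption 2.1. It needs piecewise constancy for arbitrary accuracy, an initial estimate, large outliers, and supports independent of the data.

Narayanamurthy, Vaswani and Ramamoorthy [3] drop piecewise constancy by treating the deviation from a fixed subspace within each batch as noise. Sasfi et al. [4] bound the tracking error under bounded drift, with a bias that depends on the drift. Bienstock et al. [5] give minimax bounds for drifting covariances. These works assume less about the motion than we do, since band limitation is stronger than bounded speed. They do not give exact recovery under continued motion.

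He, Balzano and Lui [6] test robust tracking on $e^{tB}P_0$ empirically. Blocker et al. [7] fit geodesics, prove that their objective decreases, and leave recovery bounds open. Theorem 3.3 covers both models. We know of no earlier identifiability threshold for continuous motion.

Density conditions for sampling go back to Landau [13], and multichannel sampling to Papoulis [14]. Ahmed and Romberg [15] study random multiplexing of band-limited signals with logarithmic oversampling. Theorem 2.2 needs only a factor $1+\gamma$.

The algorithm borrows three devices: the convex relaxation of projectors used in [12], row-and-column thresholding from [10], and the enlarged sparsity budget of [11].

## V. Extension: Tracking Without Delay

Well below the speed limit, the current subspace can be predicted from past frames alone. The error is exponentially small in $1/\delta$, whereas treating the drift as noise gives an error linear in $\delta$.

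**Corollary 5.1.** Let $\eta=0$, $\gamma=1$ and $\alpha=3(r+\log d)$, and assume the conditions of Theorem 3.3(b). Suppose that $P$ in fact has bandwidth $\delta_0$, where $p:=\lfloor c/(\alpha\delta_0)\rfloor\ge\log(\alpha f)$. Run Algorithm 1 with $\varepsilon=4^{-p}$. With probability at least $1-d^{-10}$,
$$\Big\|\Pi(t)-\sum_{j=1}^p(-1)^{j+1}\binom pj\hat\Pi_{t-jD}\Big\|\le2^{1-p}$$
for $(p+2)D<t\le d-D$. The sum uses only frames before $t$.

*Proof.* Here $D\le C\alpha p\le1/(4\delta_0)$ for small $c$. By Bernstein's inequality, the $p$-th difference of $\Pi$ with step $D$ has norm at most $(2\delta_0D)^p\le2^{-p}$. The estimation errors add at most $2^p\varepsilon=2^{-p}$. ∎

## VI. Proof of Correctness of the Algorithm

### A. Main lemmas

Apply Theorem 2.2, with $\gamma/2$ in place of $\gamma$, to each window of $T$ frames. Use bandwidth $2(\delta+\beta)$, and in case (b) also bandwidth $3(\delta+\beta)$. The corresponding values of $h$ are
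$$\frac{\alpha}{1+\gamma/4}\qquad\text{and}\qquad\frac23\cdot\frac{\alpha}{1+\gamma/4}.$$
Each is at least $(1+\gamma/2)r$ when it is used. By a union bound, (3) holds in all these cases with probability at least $1-d^{-10}$. The rest of the proof is deterministic.

Fix the target frame $0$. Write $\Psi=I-W$, and define
$$F(t)=\sum_jg(t+jT)P(t+jT)\Lambda^{1/2},\qquad\tilde\ell_t=F(t)\xi_t,\qquad\sigma^2=\alpha\eta^2+4^{-J}\kappa_0rT .$$
The function $F$ has period $T$ and bandwidth $\delta+\beta$.

**Lemma 6.1 (Periodic model).** We have $z=\tilde\ell+gx+\tilde v$ with $\|\tilde v\|\le C\sigma$. There is $W^*\in\mathcal W$ such that
$$\|\Psi^*\tilde\ell\|^2\le\sum_t\tilde\ell_t'\Psi^*(t)\tilde\ell_t\le C\sigma^2 .$$

**Lemma 6.2 (Outlier removal).** In case (b), let $e=gx-\hat x$, and let $e^+$ be its value after one iteration of Step 2. Then
$$\|e^+\|\le(1-\lambda^2/4)\|e\|+C\sigma .$$

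**Lemma 6.3 (Subspace recovery).** Every $W\in\mathcal W$ satisfies
$$\|W(0)-\Pi(0)\|_F^2\le\frac{C\kappa_0f}{\alpha}\Big(\sum_t\tilde\ell_t'\Psi(t)\tilde\ell_t+\sigma^2\Big).$$

### B. Proof of the lemmas

*Proof of Lemma 6.1.* Applying (3) to constant sequences gives $\sum_t\|\xi_t\|^2\le\kappa_0rT$. By (2),
$$\|F(t)-g(t)P(t)\Lambda^{1/2}\|\le C4^{-J}\qquad(|t|\le D).\tag{4}$$
Hence $\|\tilde\ell-g\ell\|\le C\sigma$. Also $\|gv\|^2\le C\alpha\eta^2$. This proves the first claim.

For the second, let $\psi=g/\int g$, and define
$$\chi(t)=\int_{t-D}^{t+D}\psi,\qquad W^*(t)=\sum_j\chi(t+jT)\Pi(t+jT).$$
The weights $\chi(t+jT)$ are nonnegative and sum to one. Thus $0\preceq W^*\preceq I$ and $\operatorname{tr}W^*=r$. The bandwidth of $W^*$ is $2\delta+\beta$, so its degree is at most $2k$.

By (2), the terms with $|t+jT|>2D$ have total weight at most $C4^{-J}$. For integer $t$, the remaining terms are projectors at times within the horizon. In case (b), any $(M+1)s$ diagonal entries of $W^*(t)$ therefore sum to at most
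$$(M+1)s\mu r/n+Cr4^{-J}\le\theta^2,$$
provided $\kappa$ is a large enough power of $\kappa_0$. In case (a), this constraint is empty. So $W^*\in\mathcal W$.

Since $\Pi(t)\ell_t=\ell_t$, we have $\ell_t'\Psi^*(t)\ell_t\le(1-\chi(t))\|\xi_t\|^2$. By (2), $1-\chi(t)\le C4^{-J}$ for $|t|\le D/2$, and $g(t)\le C4^{-J}$ otherwise. Hence $\|(\Psi^*)^{1/2}g\ell\|\le C\sigma$. Replacing $g\ell$ by $\tilde\ell$ adds at most $C\sigma$. Finally, $(\Psi^*)^2\preceq\Psi^*$. ∎

*Proof of Lemma 6.2.* Each column of $e$ has at most $(M+1)s$ nonzero entries. A positive semidefinite principal submatrix has norm at most its trace. So $\|We\|\le\theta\|e\|$ for all $W\in\mathcal W$.

Put $\zeta^*=\Psi^*(z-\hat x)$ and $\Delta=\theta\|e\|+C\sigma$. Since $z-\hat x=\tilde\ell+e+\tilde v$, Lemma 6.1 gives
$$\|\zeta^*-e\|\le\Delta,\qquad\|\zeta-\Psi\tilde\ell-e\|\le\Delta .\tag{5}$$

*The fit cannot absorb a sparse error.* Row $i$ of $\Psi\tilde\ell$ has the form $\langle u_t,\xi_t\rangle$, where $u$ is column $i$ of $F'\Psi$. This $u$ has bandwidth $3(\delta+\beta)$.

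Any $\lceil h\rceil$ cyclically consecutive times meet at most three blocks. They therefore contain at most $3(M+1)b\alpha\le h/\kappa_0$ nonzero entries of any row of $e$. Apply both sides of (3) to each row, erasing the support of that row of $e$. This gives
$$\|\Psi\tilde\ell\|\le\kappa_0\big\|(\Psi\tilde\ell)_{\operatorname{supp}(e)^c}\big\|\le\kappa_0(\|\zeta\|+\Delta).$$
By (5), $\|e\|\le(1+\kappa_0)(\|\zeta\|+\Delta)$. Hence
$$\|\zeta\|\ge\lambda\|e\|-\Delta\ge\lambda\|\zeta^*\|-2\Delta .\tag{6}$$

*The update contracts.* The residual $\zeta$ is the point of least norm in a convex set containing $\zeta^*$. Thus $\|\zeta^*-\zeta\|^2\le\|\zeta^*\|^2-\|\zeta\|^2$. For $0\le y\le x$ with $x>0$,
$$\sqrt{x^2-y^2}\le x-\frac{y^2}{2x}\le x-\lambda y+\frac{\lambda^2x}2 .$$
Combining these facts with (5) and (6), and using $2\lambda\le1$, we obtain
$$\|e-\zeta\|\le(1-\lambda^2/2)\|e\|+3\Delta\le(1-3\lambda^2/8)\|e\|+C\sigma .\tag{7}$$

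*Thresholding costs little.* Let $X=gx$ and $Z=\hat x+\zeta$, so that $Z-X=\zeta-e$. Let $S$ be the support of $X$, and let $\hat S$ be the set kept by $\mathcal H$. Then
$$\mathcal H(Z)-X=(Z-X)_{S\cup\hat S}-Z_{S\setminus\hat S}.$$
An entry of $S$ that fails the column test is dominated in magnitude by at least $(M-1)s$ entries of its column outside $S$. Each column has at most $s$ entries of $S$. So the entries of $S$ failing this test have total squared size at most $\|Z_{S^c}\|^2/(M-1)$. The same bound holds for the row test. Since $Z_{S^c}=(Z-X)_{S^c}$,
$$\|e^+\|\le\big(1+\sqrt{2/(M-1)}\big)\|e-\zeta\|\le(1+\lambda^2/8)\|e-\zeta\| .$$
Together with (7), this proves the lemma. ∎

*Proof of Lemma 6.3.* By spectral factorization, $\Psi=\sum_jw_jw_j'$, where each $w_j$ is real and has degree at most $k$. Each $u_j=F'w_j$ has bandwidth $2(\delta+\beta)$. By (3),
$$\sum_j\|u_j\|^2\le\kappa_0\sum_j\sum_t\langle u_j(t),\xi_t\rangle^2=\kappa_0\sum_t\tilde\ell_t'\Psi(t)\tilde\ell_t .$$
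Each $u_j$ has at most $CT/\alpha$ frequencies. Cauchy–Schwarz and Parseval give $\|u_j(0)\|^2\le C\|u_j\|^2/\alpha$. Summing over $j$ bounds $\|\Psi(0)^{1/2}F(0)\|_F^2$.

By (4), $\|F(0)-P(0)\Lambda^{1/2}\|_F^2\le C\sigma^2/\alpha$. Since $\Lambda\succeq I/f$, it follows that
$$\operatorname{tr}\big(\Psi(0)\Pi(0)\big)\le\frac{C\kappa_0f}\alpha\Big(\sum_t\tilde\ell_t'\Psi(t)\tilde\ell_t+\sigma^2\Big).$$
Finally, $\|W(0)\|_F^2\le r$ implies $\|W(0)-\Pi(0)\|_F^2\le2\operatorname{tr}(\Psi(0)\Pi(0))$. ∎

### C. Proof of Theorem 3.3

Initially, $\|e\|\le\|z\|+\|\tilde\ell\|+\|\tilde v\|\le C2^J(1+\|z\|)\sigma$. By Lemma 6.2, Step 2 ends with $\|e\|\le C\kappa_0^2\sigma$. In case (a), $e=0$ throughout. Since $g(0)=1$,
$$\|\hat\ell_0-\ell_0\|\le\eta+C\kappa_0^2\sigma .$$

The minimizer in Step 3 does at least as well as $W^*$. Hence
$$\|\Psi^{1/2}\tilde\ell\|\le\|(\Psi^*)^{1/2}\tilde\ell\|+2\|e+\tilde v\|\le C\kappa_0^2\sigma .$$
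The output $\hat\Pi_0$ is a nearest rank-$r$ projector to $W(0)$, so rounding at most doubles the error. Lemma 6.3 gives
$$\|\hat\Pi_0-\Pi(0)\|_F\le C\kappa_0^{5/2}\sqrt{f/\alpha}\,\sigma .$$
The choices of $\kappa$ and $J$ now yield both error bounds.

For uniqueness, take $\eta=0$ and construct $W_Q$ from $QQ'$ as $W^*$ was constructed from $\Pi$. The loss bound in Lemma 6.1 used only that the projector fixes $\ell_t$, so it also holds for $W_Q$. Lemma 6.3 puts $W_Q(0)$ within $\varepsilon/2$ of $\Pi(0)$. Moreover, $\|W_Q(0)-Q(0)Q(0)'\|_F\le C\sqrt r\,4^{-J}\le\varepsilon/2$.

For the running time, spectral factorization expresses the constraints $0\preceq W(t)\preceq I$ through positive semidefinite Gram matrices of size $O(nk)$. Both minimizations are therefore semidefinite programs of polynomial size. The set $\mathcal W$ is bounded and contains, within its affine hull, a ball of inverse-polynomial radius about $(r/n)I$.

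A feasible point with objective within $4^{-J}\le\sigma^2$ of the optimum can thus be found in polynomial time. In Step 2, with objective $\|\zeta\|^2$, this changes $\zeta$ by at most $\sigma$. In Step 3 it adds at most $\sigma^2$ to the loss. The bounds above absorb both errors. ∎

## VII. Conclusions and Future Directions

Piecewise constancy is not necessary for exact subspace tracking. For band-limited motion, the requirement that the subspace stand still for $r$ frames becomes the requirement that a quarter turn take about $r$ frames.

Two constant-factor gaps remain. With outliers, our guarantee starts at $\alpha>3r/2$. For motion independent of the coefficients, the statistical converse applies only to $\alpha<r/2$. In addition, our constants use a compactness argument and are not explicit. Reaching these thresholds with the running time of NORST is open.

## Appendix A. Proofs for Sec. II

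We first prove a lower bound on intervals of $m=\rho h$ frames, with a constant that deteriorates more slowly than any exponential in $\rho$. Cutting a signal into such intervals with the window (1) causes an error that is exponentially small in $\rho$. A large enough $\rho$ then gives the global bound.

Let $\beta=\gamma\pi/(4h)$, and let $I$ be an interval of $m$ integers. Let $\mathcal V$ be the space of $\mathbb R^r$-valued trigonometric polynomials of period $m$ and bandwidth $\pi/h+\beta$, with the $\ell_2(I)$ inner product. Write $qm$ for the number of frequencies. For $\rho\ge4/\gamma$,
$$\frac1h\le q\le\frac{1+\gamma/2}h,\qquad qr\le1-\frac\gamma4 .$$
The evaluation maps $E_tp=p_t$ satisfy
$$E_tE_t'=qI_r,\qquad\sum_{t\in I}E_t'E_t=\mathrm{Id}_{\mathcal V}.\tag{8}$$

### A. Signals cannot be concentrated on few times

**Lemma A.1.** For every $A>0$ there is $c_A>0$ such that, for all $\rho$ large enough in terms of $A$ and $\gamma$, every $p\in\mathcal V$ satisfies $\|p_t\|\ge c_A\max_{\tau\in I}\|p_\tau\|$ at $Ah$ or more times in $I$.

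*Proof.* First consider scalar sequences $\phi$ on $\mathbb Z$ with frequencies in the arc $|\omega|\le\pi(1-\gamma/4)$, with $\sup|\phi|\le1$ and $|\phi_0|\ge1/2$. We claim that for every $L$ there is $N$ such that each of them has at least $L$ entries of size at least $1/N$ in $[-N,N]$.

If not, take a pointwise limit of counterexamples as $N\to\infty$. The limit is nonzero and has fewer than $L$ nonzero entries. By dominated convergence, it is annihilated by every summable filter whose transform vanishes on the arc. Its Fourier transform is then a nonzero trigonometric polynomial that vanishes on the complementary arc. This is impossible.

Now normalize $\max_I\|p_t\|=1$, attained at $t_0$, and put $\phi_t=\langle p_{t_0+t},p_{t_0}\rangle$. We have $|\phi_{t+1}-\phi_t|\le Cq$. This is trivial for $q\ge1/4$, and otherwise follows from Bernstein's inequality.

Let $n_0=\max\{1,\lfloor1/(2q)\rfloor\}\le h$. At least $ch$ offsets $i\in[0,n_0)$ satisfy $\phi_i\ge1/2$. For each of them, the sequence $j\mapsto\phi_{i+n_0j}$ has frequencies in the arc above. Apply the claim with $L\ge A/c$. The resulting times are distinct modulo $m$ once $\rho\ge2N+1$. ∎

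### B. A local lower bound

We use the geometric Brascamp–Lieb inequality [16], [17]. If linear maps $B_t$ into $\mathbb R^r$ satisfy $B_tB_t'=I_r$ and $\sum_tqB_t'B_t=\mathrm{Id}$, then for every integrable $\varphi\ge0$,
$$\int\prod_t\varphi(B_tp)^q\,dp\le\prod_t\Big(\int_{\mathbb R^r}\varphi\Big)^q .$$
Let $\Xi_I$ be the matrix with columns $\xi_t$, $t\in I$.

**Lemma A.2.** Fix $0<\nu\le1$, let $\rho$ be large enough in terms of $\nu,\gamma,K$, and put $R=e^{\nu\rho}$. With probability at least $1-2e^{-m}$, we have $\|\Xi_I\|^2\le Cm$ and
$$\max_{t\in I}\|p_t\|\le R\Big(\frac1m\sum_{t\in I\setminus Z}\langle p_t,\xi_t\rangle^2\Big)^{1/2}\tag{9}$$
for all $p\in\mathcal V$ and all $Z\subset I$ with $|Z|\le h$.

*Proof.* For a unit vector $z$, the exponential Markov inequality gives $\Pr(\|\Xi_I'z\|^2>4K^2m)\le2^me^{-4m}$. A union bound over a $1/2$-net of size at most $5^r\le5^m$ gives the first claim, except with probability $e^{-m}$.

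Write $[x]=\max\{1,\|x\|\}$. For a constant $A$ chosen below, let
$$\mathcal A=\Big\{p\in\mathcal V:\ \max_t\|p_t\|\le2R,\ \ \prod_{t\in I}[p_t]\ge e^{\nu Am/2}\Big\}.$$
Let $\mathcal B$ be the random set of $p\in\mathcal A$ such that $\sum_{t\in I\setminus Z}\langle p_t,\xi_t\rangle^2\le C_1m$ for some $Z$ with $|Z|\le h$. The constant $C_1$ and the constants $C$ in this proof do not depend on $A$, $\nu$ or $\rho$.

*Failure forces $\mathcal B$ to have volume at least one.* Suppose that $\|\Xi_I\|^2\le Cm$ but (9) fails. After scaling, some $p^0$ and $Z$ satisfy $\max_t\|p^0_t\|=R$ and $\sum_{I\setminus Z}\langle p^0_t,\xi_t\rangle^2<m$.

Let $p^1$ be uniform in the ball of radius $\sqrt m$ in $\mathcal V$. This ball has volume at least $2$, because $\dim\mathcal V=qrm\le m$. By (8),
$$\|p^1_t\|\le\sqrt{2\rho},\qquad\mathbb E_{p^1}\sum_t\langle p^1_t,\xi_t\rangle^2\le\frac1r\sum_t\|\xi_t\|^2\le Cm .$$
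By Lemma A.1, for large $\rho$ there are at least $Ah$ times at which $\|p_t^0+p_t^1\|\ge c_AR-\sqrt{2\rho}\ge R^{1/2}$. Thus $p^0+p^1\in\mathcal A$. By Markov's inequality, for suitable $C_1$, at least half of the translated ball lies in $\mathcal B$. So $\operatorname{vol}\mathcal B\ge1$.

*The expected volume is small.* Assumption 2.1 gives $\mathbb Ee^{-\langle x,\xi_t\rangle^2}\le K/[x]$. Put $\vartheta=\gamma/8$. For $p\in\mathcal A$, independence and a union bound over $Z$ give
$$\Pr(p\in\mathcal B)\le2^me^{C_1m}K^m(2R)^h\prod_t[p_t]^{-1}\le C^me^{-\vartheta\nu Am/2}\prod_t[p_t]^{-(1-\vartheta)} .$$
Here we used $R^h=e^{\nu m}\le e^m$.

Apply Brascamp–Lieb with $B_t=E_t/\sqrt q$ and $\varphi(x)=[\sqrt q\,x]^{-(1-\vartheta)/q}$. The function $\varphi$ is integrable because $qr\le1-2\vartheta$. This is where the sharp density condition enters. If $V_r\le(2\pi e/r)^{r/2}$ denotes the volume of the unit ball, then
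$$\int\varphi=V_rq^{-r/2}\frac{1-\vartheta}{1-\vartheta-qr},\qquad\Big(\int\varphi\Big)^q\le\Big(\frac{2\pi e}{qr}\Big)^{qr/2}\vartheta^{-q}\le C .$$
Consequently, $\mathbb E\operatorname{vol}\mathcal B\le C^me^{-\vartheta\nu Am/2}$. Choose $A$ so that this is at most $e^{-m}$. Markov's inequality finishes the proof. ∎

### C. Proof of Theorem 2.2

Take $\nu=\gamma/100$. Let $m\le T$ be the least odd integer exceeding $\rho_0h+15\log d$, for a large constant $\rho_0$. Extend the $\xi_t$ periodically. With probability at least $1-2Te^{-m}\ge1-d^{-12}$, Lemma A.2 holds on every interval $I_\tau$ of $m$ integers centered at $\tau$.

Define
$$\operatorname{Var}_I(u)=\frac1m\sum_{t\in I}\|u_t\|+\sum_{t,t+1\in I}\|u_{t+1}-u_t\| .$$
Write $u_t$ as its value of least norm on $I$ plus a sum of increments. The triangle inequality gives
$$\max_I\|u_t\|\le\operatorname{Var}_I(u),\qquad\Big(\sum_{t\in I}\langle u_t,\xi_t\rangle^2\Big)^{1/2}\le\|\Xi_I\|\operatorname{Var}_I(u).\tag{10}$$

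Let $u$ be as in the theorem, and put $\phi_t=\|u_t\|+h\|u_{t+1}-u_t\|$. Parseval gives $\|\phi\|\le(1+\pi)\|u\|$.

*Upper bound.* By (10) and Cauchy–Schwarz,
$$\sum_{t\in I_\tau}\langle u_t,\xi_t\rangle^2\le C\rho^2\sum_{t\in I_\tau}\phi_t^2 .$$
Summing over $\tau$ in one period gives the upper bound in (3) with constant $C\rho^2$.

*Lower bound.* Take $g$ as in (1), with $J=\lfloor\beta m/32\rfloor$, so that $4^{-J}\le Ce^{-2\nu\rho}$. Let $p^\tau\in\mathcal V$ be the $m$-periodization of $g(\cdot-\tau)u$, and put
$$\epsilon_\tau=\operatorname{Var}_{I_\tau}\big(p^\tau-g(\cdot-\tau)u\big).$$
This quantity involves only values of $g(\cdot-\tau)u$ outside $I_\tau$. By (2) and the product rule for differences,
$$\epsilon_\tau\le\frac{C4^{-J}}h\sum_{|j|\ge m/4}\frac{\phi_{\tau+j}}{(\beta j)^2}.$$
Young's convolution inequality gives $(\sum_\tau\epsilon_\tau^2)^{1/2}\le Ce^{-2\nu\rho}\|u\|$.

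If $\kappa_0\ge\rho+1$, each $I_\tau$ contains at most $h$ erased times. Using $g(0)=1$, $g\le1$, (9) and (10), we get
$$\|u_\tau\|\le R\Big(\frac1m\sum_{t\in I_\tau\setminus\mathcal T}\langle u_t,\xi_t\rangle^2\Big)^{1/2}+CR\,\epsilon_\tau .$$
Taking the $\ell_2$ norm over $\tau$ yields
$$\|u\|\le R\Big(\sum_{t\notin\mathcal T}\langle u_t,\xi_t\rangle^2\Big)^{1/2}+Ce^{-\nu\rho}\|u\| .$$
For large $\rho_0$, the last term is at most $\|u\|/2$. This gives the lower bound with constant $4R^2$. Since $\rho\le C(1+h^{-1}\log d)$, all the constants obtained are at most $(2d^{1/h})^C$. ∎

## Appendix B. Proofs of the Converses

### A. Proof of Theorem 3.4

We use the following factorization theorem [18], [19]. Let $A(x)$ be a real symmetric $r\times r$ matrix polynomial that is positive semidefinite on $\mathbb R$. If $\det A$ is the square of a nonzero real polynomial, then $A=H'H$ for a real $r\times r$ matrix polynomial $H$. Comparing diagonal entries shows that $\deg H\le\frac12\deg A$.

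Increasing $\alpha$ only shrinks the class of motions, so assume $3/2\le\alpha<r-2$. Put $k=2\lfloor d/(4\alpha)\rfloor$. We seek a nonzero $\mathbb C^r$-valued trigonometric polynomial $u$ of period $d$ and degree at most $k$ such that:

- $u(t)'a_t=0$ for $t=1,\dots,d$;
- $u(t)=0$ at the integers in $[1,d]\setminus[cd,(1-c)d]$;
- $u(t)'u(t)=0$ identically, with no complex conjugation.

These are at most $d+2r(cd+1)+4k+1$ homogeneous polynomial equations in $r(2k+1)$ complex unknowns. Since $(r-2)/\alpha>1$, there are more unknowns than equations when $c$ is small and $d$ is large. The projective dimension theorem gives a nonzero solution.

Write $u=u_1+iu_2$ with $u_1,u_2$ real. The third condition says that $u_1(t)$ and $u_2(t)$ are orthogonal and have equal norms. Scale so that $\max_{t\in\mathbb R}\|u_1(t)\|=1$. Then
$$S=I-u_1u_1'-u_2u_2'\succeq0,\qquad\det S=(1-\|u_1\|^2)^2 .$$
This determinant is not identically zero, because $u(d)=0$.

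Under $x=\tan(\pi t/d)$, real trigonometric polynomials of degree at most $j$ correspond exactly to ratios $p(x)/(1+x^2)^j$ with $\deg p\le2j$. So $A=(1+x^2)^{2k}S$ is a matrix polynomial of degree at most $4k$. Its determinant is the square of the polynomial $(1+x^2)^{kr}(1-\|u_1\|^2)$.

Factor $A=H'H$, and put $G=H/(1+x^2)^k$. This is a real $r\times r$ trigonometric polynomial of degree at most $k$ with $G'G=S\preceq I$. Spectral factorization now gives real $4r\times r$ trigonometric polynomials $P,Q$ of degree at most $k/2$ such that
$$\begin{pmatrix}P&Q\end{pmatrix}'\begin{pmatrix}P&Q\end{pmatrix}=\begin{pmatrix}I&G'\\G&I\end{pmatrix}.$$
Both have orthonormal columns and bandwidth $\pi k/d\le\delta$. Moreover,
$$P'(I-QQ')P=I-G'G=u_1u_1'+u_2u_2' .$$
Thus $P(t)a_t\in\operatorname{span}Q(t)$ at every frame, and $\|QQ'-PP'\|=\|u_1\|$.

Let $\|u_1(t_*)\|=1$. M. Riesz's lemma states that a real trigonometric polynomial of bandwidth $\omega$, bounded by $1$ and equal to $1$ at $t_*$, is at least $\cos\omega(t-t_*)$ for $|t-t_*|\le\pi/\omega$. Apply it to $\langle u_1(t),u_1(t_*)\rangle$ with $\omega=2\delta$. At the integer nearest $t_*$, this gives $\|u_1\|\ge\cos\delta\ge1/2$. Modulo $d$, that integer lies in $[cd,(1-c)d]$, because $u$ vanishes at the other integers. ∎

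### B. Proof of Theorem 3.5

Let $k=\lfloor d/(4\alpha)\rfloor$. Form $P^0(t)$ by stacking the $2k$ blocks
$$k^{-1/2}\cos(2\pi jt/d)\,I_r,\qquad k^{-1/2}\sin(2\pi jt/d)\,I_r\qquad(j=1,\dots,k).$$
Put $P(t)=UP^0(t)$, where $U$ is Haar orthogonal. This is a steady rotation with $\|B\|=2\pi k/d\le\delta$. Orthogonality of the sinusoids gives
$$\frac1d\sum_{t=1}^d\Pi(t)=\frac rnI .$$

Condition on all the $a_t$ and $\ell_t$. Let $E$ project onto the span of the $\ell_t$, which has dimension at most $d$. For large $d$ we have $d<n$. The conditional law of $U$ is invariant under left multiplication by orthogonal maps that fix this span pointwise. Hence the conditional mean of $\Pi(t)$ is
$$E\Pi(t)E+c_t(I-E),\qquad0\le c_t\le\frac r{n-d}.$$
Every rank-$r$ projector computed from these data therefore satisfies
$$\mathbb E\operatorname{tr}\big(\hat\Pi_t\Pi(t)\big)\le\mathbb E\operatorname{tr}\big(E\Pi(t)\big)+\frac{r^2}{n-d}.$$
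The average over $t$ of the first term on the right is at most $rd/n$. Since $\|\hat\Pi_t-\Pi(t)\|_F^2=2r-2\operatorname{tr}(\hat\Pi_t\Pi(t))$, the risk in the theorem is at least
$$1-\frac dn-\frac r{n-d}.$$
This tends to $1-2\alpha/r$ as $d\to\infty$. ∎
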